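# Chasing Consistent Models of Networked Systems with Shared Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nested convex body chasing over a network of $N$ subsystems that share unknown parameters. Each subsystem constrains at most $q$ parameters, the users of each parameter form a connected set, and one common model must stay within $\epsilon$ of every local consistent set. We give a deterministic selector under which every parameter travels $\tilde O(\sqrt{q\Psi})$. Here $\Psi$ is the maximum, over connected subgraphs, of the smaller of the subgraph's size and its separator size times $\ln(2/\epsilon)$. On every bounded-degree network this is optimal up to factors polylogarithmic in $qN$, provided $q$ is at least polylogarithmic and $\epsilon$ is at most inverse polynomial. In particular, for such $q$, exact consistency is as costly on a chain as on an expander, up to these factors. The selector uses network-wide information, and we do not bound its running time. For chains and meshes with nearest-neighbor sharing, a local variant has path length independent of $N$ at each fixed positive tolerance.

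## 1 Introduction

An unknown system can be stabilized without being identified. It suffices to control with a model that explains the past observations and moves little over time. Yu, Ho and Wierman [1] developed this approach for networks. Each subsystem runs nested convex body chasing (NCBC) on its own parameters, and system level synthesis (SLS) turns the selected models into a distributed controller. The distance traveled by each local model does not depend on the network size.

This guarantee rests on a structural assumption: the parameter set is a product with one factor per subsystem. Physical networks often violate it. In the power system example of [1], a line susceptance enters the dynamics of both adjacent buses. One can give each bus a private copy, but the copies need not describe any physical network, and they can introduce models that are not stabilizable (Example 1).

We therefore ask: *how far must each parameter travel if neighboring subsystems have to agree on the parameters they share?* An observation at one subsystem can now force revisions throughout the network, and it is unclear whether sparsity limits their cost.

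### 1.1 Contributions

We show that the answer is governed by the number of digits that can cross a separator. Let $b=\ln(2/\epsilon)$, and let $\operatorname{sep}(G')$ be the size of a smallest balanced vertex separator of $G'$. Define

$$\Psi=\max_{G'\subseteq G\text{ connected}}\ \min\{\,|G'|,\ b\cdot\operatorname{sep}(G')\,\}.\tag{1}$$

On every connected network, our selector moves each parameter by $\tilde O(\sqrt{q\Psi})$ (Theorem 3.1). On every bounded-degree network there is a matching lower bound, provided $q\ge C\log^2(qN)$ and $\epsilon\le(qN)^{-C}$ (Theorem 4.1). Table 1 gives examples.

**Table 1.** Optimal path length per parameter in the range of Theorem 4.1, divided by $\sqrt q$, up to factors polylogarithmic in $qN$.

| Bounded-degree network | $\epsilon=(qN)^{-C}$ | Smaller $\epsilon$ | $\epsilon=0$ |
|---|---|---|---|
| Chain or tree | $1$ | $\min\{\sqrt b,\sqrt N\}$ | $\sqrt N$ |
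| Square mesh | $N^{1/4}$ | $\min\{N^{1/4}\sqrt b,\sqrt N\}$ | $\sqrt N$ |
| Expander | $\sqrt N$ | $\sqrt N$ | $\sqrt N$ |

Thus small separators help at finite precision, but their advantage disappears under the exact consistency used in [1]. The choice of selector also matters: the Steiner point rule of [1], applied to the common model, can move one parameter by $N/4$ (Proposition 4.3). Section 5 gives a local variant for chains and meshes and states its consequences for SLS control.

### 1.2 Related work

**Consistent model chasing.** Ho et al. [2] connected NCBC to online robust control. Later work treats voltage control [3], time-varying systems [4], and the exact minimax value of a scalar problem [5]. To our knowledge, the movement of individual parameters under overlapping local constraints has not been studied.

**Convex body chasing.** Following [6, 7], Bubeck et al. [8] obtained nearly optimal competitive ratios for NCBC in every $\ell_p$ norm; see [9] for recent work on optimal nested chasing. In dimension $n$ these ratios are $\Omega(n^{1-1/p})$ [8], and the cube has radius $n^{1/p}$. Applied directly, even an optimal ratio therefore bounds the movement of a given coordinate only by order $n$. We obtain $\tilde O(\sqrt n)$ for all coordinates simultaneously, and less when the graph has small separators. Bhattacharya et al. [10] give an $O(\epsilon^{-1}\log(d/\epsilon))$-competitive algorithm for total $\ell_1$ movement under packing constraints and $d$-sparse covering constraints, with violation $\epsilon$. Our constraints are nested and local but otherwise arbitrary convex sets, and our dependence on the tolerance is $\sqrt{\log(1/\epsilon)}$.

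From [7, 8] we borrow the use of a second chaser at small scales. From [8] we also borrow the regularized centroid of a padded body and the Hadamard adversary.

**Multiscale regularization.** Recursion over a tree [11] and multiscale conditional entropy [12] are established tools for metrical task systems. Gibbs distributions with several temperatures appear in [13]. We adapt these ideas to a separator tree whose nodes hold different coordinates. Our concentration estimate is in the spirit of the regularized exponential mechanism [14].

**Graph methods.** Our lower bound reveals coefficients in the successive cancellation order of polar codes [15]. It embeds a circuit by multicommodity flow [16], as Marx [17] does for constraint satisfaction lower bounds. The quantity (1) is related to the separation profile [18]. The local variant uses the shifting technique of [19].

### 1.3 Notation

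We write $[N]=\{1,\dots,N\}$, $r_+=\max\{r,0\}$, and $\theta_S$ for the restriction of $\theta$ to $S$. Throughout, $\lambda=\log_2(2qN)$, and $\tilde O$ hides powers of $\lambda$ only. The function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Integrals and densities on a cube refer to its uniform probability measure.

## 2 Preliminaries and problem setup

Let $G$ be a connected undirected graph on $[N]$. With $z=(x,u)$, subsystem $i$ has dynamics

$$x^i(t+1)=T^i(\theta^\star)z(t)+w^i(t),\qquad \|w(t)\|_\infty\le W.$$

Here $\theta^\star\in[-1,1]^n$ is unknown. The block row $T^i$ of $T=[A\ B]$ is a known affine function of $\theta_{S_i}$, for a known set $S_i\subseteq[n]$. We call $i$ a *user* of each parameter in $S_i$.

**Assumption 1 (Local sharing).** Each $|S_i|\le q$, and the users of each parameter induce a nonempty connected subgraph of $G$. In particular, $n\le qN$.

**Example 1.** Take two scalar subsystems with $A=2I$ and $B=\left[\begin{smallmatrix}1&\theta\\-\theta&1\end{smallmatrix}\right]$. Every $\theta\in[-1,1]$ gives a controllable system. If the rows use private copies $1$ and $-1$, then $B$ has rank one and the model is not stabilizable.

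As in [1], the observations define local consistent sets

$$\mathcal P^i_t=\{\theta_{S_i}\in\mathcal P^i_{t-1}:\ \|x^i(t)-T^i(\theta)z(t-1)\|_\infty\le W\}.\tag{2}$$

Our selector needs only the following property.

**Assumption 2 (Nested sets).** The sets $[-1,1]^{S_i}\supseteq\mathcal P^i_0\supseteq\mathcal P^i_1\supseteq\cdots$ are compact and convex, and contain $\theta^\star_{S_i}$.

### 2.1 Path length

Fix $\epsilon\in[0,1/2]$. The $\epsilon$-consistent models at time $t$ are

$$K_t=\{\theta\in[-1,1]^n:\ \operatorname{dist}_\infty(\theta_{S_i},\mathcal P^i_t)\le\epsilon\text{ for all }i\}.$$

A *selector* deterministically chooses $\theta_t\in K_t$ from the sets revealed up to time $t$. Its *path length per parameter* is

$$\max_{j\in[n]}\ \sum_{t\ge1}|\theta_t(j)-\theta_{t-1}(j)|.$$

### 2.2 Separators

In (1), $|G'|$ is the number of vertices. The number $\operatorname{sep}(G')$ is the least number of vertices whose deletion leaves only components of size at most $|G'|/2$. For $\epsilon=0$ we set $b=\infty$, so that $\Psi=N$.

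Trees have $\Psi=\min\{N,b\}$, and graphs of treewidth $k$ have $\Psi\le(k+1)b$. Square meshes have $\Psi=\Theta(\min\{N,b\sqrt N\})$, and bounded-degree expanders have $\Psi=\Theta(N)$.

### 2.3 Algorithm preliminaries

We use the following known results.

- **Steiner point** [8]. For nested nonempty compact convex sets $Y_t\subseteq\mathbb R^n$, the Steiner points satisfy $\operatorname{St}(Y_t)\in Y_t$ and $\sum_t\|\operatorname{St}(Y_t)-\operatorname{St}(Y_{t-1})\|_2\le n\operatorname{diam}Y_0$.
- **Prékopa's theorem** [20]. If $f(y,y')$ is convex, possibly taking the value $+\infty$, then $-\ln\int e^{-f(y,y')}dy'$ is convex in $y$.
- **Entropy inequalities.** We have $\mathbb E_{p'}f\le\mathrm{KL}(p'\|p)+\ln\mathbb E_pe^f$ and $\mathrm{TV}(p',p)^2\le\mathrm{KL}(p'\|p)/2$.
- **Uniform multicommodity flow** [16]. Consider a graph on $V$ with unit edge capacities, and let $e(\cdot,\cdot)$ count edges between two sets. All pairs of vertices can simultaneously exchange flow $\Omega(\varphi/\log|V|)$, where
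$$\varphi=\min_{\emptyset\ne S\subsetneq V}\frac{e(S,V\setminus S)}{|S|\,|V\setminus S|}.$$

## 3 Online model selection with shared parameters

Algorithm 1 has two components. CENTER computes a coarse model $m$ that is insensitive to local revisions. CONSIST corrects it slightly to obtain a point of $K_t$. Multiplicative weights give additional protection to parameters that have already moved.

We assume that each subsystem has a private parameter. This can be arranged by adding an unconstrained one, which at most doubles $q$. Set

$$\rho=(2qN)^{-20},\qquad D=16\lambda q\Psi,\qquad a=\sqrt{2\ln(384\lambda D^2n^2)},\qquad L=40a\lambda\sqrt D.$$

> **Algorithm 1: Chasing with shared parameters**
>
> Initialize $\omega_j=1$ for all $j$, and $m=\mathrm{CENTER}(0,\omega)$. For $t=0,1,\dots$:
>
> 1. If $K_t\cap(m+[-\rho,\rho]^n)=\emptyset$, perform an *update*. Compute $m'=\mathrm{CENTER}(t,\omega)$, multiply each $\omega_j$ by $1+|m'_j-m_j|/L$, and set $m=m'$.
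> 2. (CONSIST) Output $\theta_t=\operatorname{St}\big(K_t\cap(m+[-\rho,\rho]^n)\big)$.

### 3.1 The separator tree

Each node $v$ of the tree carries a connected subgraph $G_v$, starting with $G$ at the root.

- If $|G_v|\le\Psi$, then $v$ is *terminal*, and $Z_v$ is the whole vertex set of $G_v$.
- Otherwise, $Z_v$ is a smallest balanced separator of $G_v$, and the children of $v$ carry the components of $G_v-Z_v$. By (1), $b|Z_v|\le\Psi$.

The tree has at most $\lambda$ levels.

To place a parameter, descend from the root until $Z_v$ contains one of its users. Since the users are connected, they all lie in a single child at each earlier step. Let $X_v$ be the block of parameters placed at $v$. Then $1\le|X_v|\le q|Z_v|$. A subsystem in $Z_v$ uses only the blocks of $v$ and its ancestors, and a terminal block $X_v$ has no users outside $Z_v$. For $y\in[-1,1]^n$, write $y_v$ for its block at $v$, $y_{<v}$ for its blocks at proper ancestors, and $y_{\le v}$ for both.

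Let $Q_t$ be the set of $y\in[-1,1]^n$ that can be moved into $K_t$ by changing only terminal blocks, by at most $\rho$ in each coordinate. The preceding properties give

$$Q_t=\{y:\ y_{\le v}\in C_{v,t}\text{ for all }v\}.$$

Here $C_{v,t}$ expresses the $\epsilon$-consistency of the subsystems in $Z_v$, after the permitted correction if $v$ is terminal. These sets are compact, convex, and nested in $t$.

Every $Q_t$ contains a fixed box with a corner at $\theta^\star$, with side $\rho$ in terminal blocks and side $\epsilon$ in the others. (When $\epsilon=0$, the root is terminal.) Put $b_v=|X_v|\ln(2/\text{side})$. Since $\ln(2/\rho)\le15\lambda$,

$$|X_v|\le b_v,\qquad \sum_{v\text{ on any path from the root}}b_v\le D.\tag{3}$$

### 3.2 CENTER: A centroid with one temperature per separator

Given weights $\omega_j\ge1$, let $\Omega_v$ be the total weight of the parameters at $v$ and its descendants. Let $\Omega$ be the total weight, and set $\tau_v=\Omega_v/D$. From the leaves upward, define

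$$U_v(y_{\le v})=\iota_{C_{v,t}}(y_{\le v})+\sum_{j\in X_v}\omega_jy_j^2+\sum_{c\text{ child of }v}F_c(y_{\le v}),$$

$$F_v(y_{<v})=-\tau_v\ln\int e^{-U_v/\tau_v}\,dy_v.\tag{4}$$

These functions are nonnegative. By induction they are bounded on each open box inside $Q_t$, so they are finite almost everywhere on $Q_t$. Where $F_v<\infty$, define the conditional density

$$p_v(y_v\mid y_{<v})=e^{(F_v-U_v)/\tau_v}.$$

Sampling from the root downward gives a probability distribution $\mu=\prod_vp_v$ on $Q_t$. We define

$$\mathrm{CENTER}(t,\omega)=\mathbb E_\mu y\in Q_t,$$

and write $F$ for the value of (4) at the root.

A separator above many parameters has a high temperature. It therefore responds only weakly when a single descendant loses part of its feasible range.

### 3.3 Path length guarantee

**Theorem 3.1 (Upper bound).** *Under Assumptions 1 and 2, for every connected $G$ and every $\epsilon\in[0,1/2]$, Algorithm 1 outputs $\theta_t\in K_t$ and satisfies*

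$$\max_j\sum_{t\ge1}|\theta_t(j)-\theta_{t-1}(j)|=O\big(\lambda^3\sqrt{q\Psi}\big),$$

*with an absolute constant.*

*Proof.* We use $F$ as a potential. The following three lemmas are proved in Appendix A. Unprimed quantities refer to $(t,\omega)$, and primed ones to $(t',\omega')$, where $t'\ge t$ and $\omega'\ge\omega\ge1$ coordinatewise.

**Lemma 3.2 (Bounded potential).** $0\le F\le2\Omega$.

**Lemma 3.3 (Progress).** *If $m\notin Q_{t'}$, then $F'-F\ge1/(48D^2\Omega)$.*

**Lemma 3.4 (Movement).** *For every $a\ge1$,*

$$\sum_j\omega_j|m'_j-m_j|\le3a\lambda\sqrt D\,(F'-F+\Omega'-\Omega)+2\lambda e^{-a^2/2}\Omega.$$

A newly computed center lies in $Q_t$. Hence the intersection in CONSIST is nonempty, and $\theta_t\in K_t$.

Let $m^r$ be the center after $r$ updates. Let $\omega^r$ be the weights used to compute it, with total $\Omega^r$ and potential $F^r$. Put $\Delta^r_j=|m^r_j-m^{r-1}_j|\le2$. Then

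$$\omega^0=\omega^1=\mathbf 1,\qquad \omega^{r+1}_j=\omega^r_j(1+\Delta^r_j/L)\le2\omega^r_j.$$

We show by induction that the total weight never exceeds $2n$. Suppose $\Omega^R\le2n$. An update occurs only when the old center is outside $Q_t$. By Lemma 3.3, for $r\le R$,

$$F^r-F^{r-1}\ge\frac1{96D^2n}=4\lambda ne^{-a^2/2}.\tag{5}$$

This absorbs the last term of Lemma 3.4. Summing over $r$ and applying Lemma 3.2 gives

$$\sum_{r\le R}\sum_j\omega^{r-1}_j\Delta^r_j\le4a\lambda\sqrt D\,(F^R+\Omega^R-n)\le20a\lambda\sqrt D\,n=Ln/2.$$

Consequently $\Omega^{R+1}-n=L^{-1}\sum_{r\le R}\sum_j\omega^r_j\Delta^r_j\le n$, which completes the induction.

Each individual weight is therefore at most $2n$. Since $\ln(1+s)\ge s/2$ on $[0,1]$,

$$\sum_r\Delta^r_j\le2L\ln(2n)=O\big(\lambda^3\sqrt{q\Psi}\big)\qquad\text{for every }j.$$

It remains to account for CONSIST. By (5) and Lemma 3.2, there are at most $384D^2n^2$ updates. Between updates, the Steiner point travels at most $2\rho n^{3/2}$. At update $r$, coordinate $j$ moves by at most $\Delta^r_j+2\rho$. The total additional movement is at most $(384D^2n^2+1)\cdot4\rho n^{3/2}=O(1)$. ∎

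*Comparison with previous results.* Taking $N=1$ and $\epsilon=0$ shows that arbitrary nested convex sets in $[-1,1]^n$ can be chased with $\tilde O(\sqrt n)$ movement in every coordinate. The $\ell_1$ bound of [8] gives this order on average over coordinates. On graphs of treewidth $k$, Theorem 3.1 gives $\tilde O(\sqrt{q(k+1)\ln(2/\epsilon)})$, so the network size enters only through logarithms.

## 4 Lower bounds

The following bounds hold even for selectors with instantaneous access to the whole network.

**Theorem 4.1 (Lower bound).** *For every $\Delta$ there are constants $c,C>0$ with the following property. Let $G$ be connected, with $N\ge2$ and maximum degree at most $\Delta$. Suppose $q\ge C\lambda^2$ and $b\ge C\lambda$. Then there are sets $S_i$ satisfying Assumption 1 such that every selector has path length per parameter at least*

$$c\,\lambda^{-2}\sqrt{q\Psi}$$

*on some sequence satisfying Assumption 2.*

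**Proof outline.** Revealing $M$ Hadamard coefficients of a vector one at a time forces some coordinate to travel nearly $\sqrt M$. These constraints are dense. However, in a suitable order, each node of the fast Hadamard transform handles only one undetermined coefficient at a time. We store successive coefficients as successive digits of one real parameter. Once the earlier digits are known, a local linear constraint can read the next one. Each parameter then does the work of about $b/\lambda$ wires, and the compressed circuit fits in a subgraph attaining (1). Appendix B gives the full proof.

The obstruction to exact consistency already appears with three parameters per subsystem.

**Corollary 4.2.** *On complete binary trees with $q=3$ and $\epsilon=0$, there is a sharing pattern on which every selector has worst-case path length per parameter $\Omega(\sqrt{N/\log(2N)})$. Each parameter has one user or two adjacent users.*

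The next proposition, proved in Appendix C, shows that some dependence on $N$ remains at inverse-polynomial tolerance. It also shows that the Steiner point does not attain Theorem 3.1.

**Proposition 4.3.** *On every connected $G$, there are instances satisfying Assumptions 1 and 2 with the following properties.*

1. *With $q=3$ and $\epsilon\le1/(24N^2)$, any selector can be forced to move some parameter by $(\lfloor\log_3N\rfloor-1)/6$.*
2. *With $q=2$ and $\epsilon=0$, the rule that moves to $\operatorname{St}(K_t)$ whenever its model is invalidated, starting from $\operatorname{St}(K_0)$, moves one parameter by at least $N/4$.*

**Remark 1 (Nearest-neighbor sharing).** Theorem 4.1 remains true when each parameter has one user or two adjacent users. Replace each shared parameter by one copy per edge of a spanning tree of its users, and let each user require its copies to agree. This multiplies $q$ by at most $\Delta$. An $\epsilon$-consistent selector for the copies gives a $(2N+1)\epsilon$-consistent selector for the original instance. Only the constants change.

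**Remark 2 (Realization by trajectories).** Our adversaries reveal finitely many halfspaces, which can be generated through (2) when $W>0$. Give subsystem $i$ the dynamics

$$x_1^+=u_1+w_1,\qquad x_2^+=\langle\theta^\star_{S_i},x_1\rangle+u_2+w_2.$$

The horizon-one SLS controller has $u_1=0$ for every model. Consider a valid halfspace $\langle g,\theta_{S_i}\rangle\le r$ with $\|g\|_1=1$ and $r\le1$. Use $w_1$ to set $x_1=Wg/2$, and then take $w_2=-W+\frac W2(r-\langle g,\theta^\star_{S_i}\rangle)\in[-W,0]$. The residual in (2) is $\frac W2(r-\langle g,\theta_{S_i}\rangle)-W$, which imposes exactly this halfspace on the cube.

## 5 Stabilization with information constraints

### 5.1 Local information

At a fixed positive tolerance, Algorithm 1 can be localized.

**Theorem 5.1 (Local selection).** *Let $G$ be a chain or square mesh, and let $0<\epsilon\le1/2$. Suppose Assumptions 1 and 2 hold and each parameter has one user or two adjacent users. There is a selector that computes each parameter from subsystems within distance $O(1/\epsilon)$ of its users. Its path length per parameter is $O(\sqrt q\log^{7/2}(q/\epsilon))$ on the chain and $O(\sqrt{q/\epsilon}\log^{7/2}(q/\epsilon))$ on the mesh.*

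*Proof.* Let $R=\lceil16/\epsilon\rceil$. Partition the network into tiles of side $R$, truncated at the boundary, using each of the $R$ diagonal shifts. In each tile, run Algorithm 1 with tolerance $\epsilon/2$ on that tile's constraints. A parameter shared by two tiles takes its value from a designated one. Output the average over the shifts.

A subsystem has a neighbor outside its tile for at most four shifts. Its distance from consistency is at most $2$ for those shifts and at most $\epsilon/2$ for the others. By convexity, the average has distance at most $\epsilon/2+8/R\le\epsilon$.

Averaging does not increase the bound on path length. Each tile has at most $R^2$ subsystems, and its subgraphs have separators of size $1$ on the chain and $O(R)$ on the mesh. Theorem 3.1 gives the result. ∎

### 5.2 Stability guarantee

**Assumption 3 (Regular synthesis).** The dynamics satisfy $\|T^i(\theta)-T^i(\theta')\|_\infty\le\gamma\|\theta_{S_i}-\theta'_{S_i}\|_\infty$. For each $\theta\in K_0$, we are given stacked responses $\Phi(\theta)=(\Phi^x,\Phi^u)$ with

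$$\Phi^x[0]=I,\qquad\Phi^x[k+1]=T(\theta)\Phi[k]\quad(0\le k<H),\qquad\Phi^x[H]=0,$$

and $\sum_{k<H}\|\Phi[k]\|_\infty\le C_0$. The rows $\Phi^i$ of subsystem $i$ satisfy

$$\sum_k\|\Phi^i(\theta)[k]-\Phi^i(\theta')[k]\|_\infty\le\Gamma\|\theta_{J_i}-\theta'_{J_i}\|_1,$$

where $J_i\supseteq S_i$ and $|J_i|\le\bar n$.

We allow a common delay $d$ for computing and communicating the model. Put $\Phi_t=\Phi(\theta_{t-d})$, with $\theta_t=\theta_0$ and $\hat w(t)=0$ for $t<0$. We run the SLS controller [1, 21]

$$\hat w(t)=x(t)-\sum_{k=1}^{H-1}\Phi^x_t[k]\hat w(t-k),\qquad u(t)=\sum_{k=0}^{H-1}\Phi^u_t[k]\hat w(t-k).$$

**Corollary 5.2.** *Suppose Assumptions 1–3 hold for the sets (2), $\gamma C_0\epsilon\le1/2$, and the selector has path length per parameter at most $L_0$. Then there are $e^i_t\ge0$ such that, for $t\ge1$,*

$$\|\hat w^i(t)\|_\infty\le W+\big(\tfrac12+e^i_t\big)\max_{1\le k\le H}\|\hat w(t-k)\|_\infty,$$

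$$\sum_te^i_t\le E:=\bar n\big(\Gamma+\gamma C_0(d+1)\big)L_0.$$

*Moreover, $\|z(t)\|_\infty\le C_0e^{NE}\max\{\|x(0)\|_\infty,2W\}$ and $\limsup_t\|z(t)\|_\infty\le2C_0W$.*

*Proof.* We follow the closed-loop calculation of [1]. Since $z(t)=\sum_{k<H}\Phi_t[k]\hat w(t-k)$,

$$\hat w(t)=x(t)-T(\theta_{t-1-d})z(t-1)+\sum_{k=1}^{H-1}(\Phi^x_{t-1}[k]-\Phi^x_t[k])\hat w(t-k).$$

Consistency gives $\|x^i(t)-T^i(\theta_t)z(t-1)\|_\infty\le W+\gamma\epsilon\|z(t-1)\|_\infty$. The first two claims follow with

$$e^i_t=\gamma C_0\|(\theta_t-\theta_{t-1-d})_{J_i}\|_1+\Gamma\|(\theta_{t-d}-\theta_{t-1-d})_{J_i}\|_1.$$

The quantity $\max\{2W,\max_{s\le t}\|\hat w(s)\|_\infty\}$ grows by a factor of at most $1+\max_ie^i_t$ per step. This proves the uniform bound. Since $e^i_t\to0$, taking upper limits gives $\limsup_t\|\hat w(t)\|_\infty\le2W$. ∎

With Theorem 5.1 and fixed local constants and delay, the error budget $E$ of each subsystem is independent of $N$. The transient bound does depend on $N$, because it is governed by $\sum_t\max_ie^i_t$. We make no size-independent claim for the peak state.

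## 6 Concluding remarks

We have determined, up to logarithmic factors, the cost of maintaining one consistent model of a bounded-degree network with shared parameters, in the range of Theorem 4.1. The cost depends jointly on separators and precision. Open questions include efficient evaluation of CENTER, the exact logarithmic factors, and matching bounds on all graphs for constant $q$ or coarse tolerance.

## A Proofs for Section 3

Consider a distribution on $Q_t$ of the form $\nu=\prod_v\nu_v(y_v\mid y_{<v})$, and define

$$\mathcal J(\nu)=\mathbb E_\nu\Big[\sum_j\omega_jy_j^2+\sum_v\tau_v\ln\nu_v\Big].$$

Telescoping (4) gives $\sum_v\tau_v\ln p_v=F-\sum_j\omega_jy_j^2$ almost everywhere on $Q_t$. Therefore

$$\mathcal J(\nu)-F=\sum_v\tau_v\,\mathbb E_\nu\ln\frac{\nu_v}{p_v}\ \ge\ \frac1D\,\mathrm{KL}(\nu\|\mu).\tag{6}$$

The inequality holds because each expectation is nonnegative and $\tau_v\ge1/D$. In particular, $\mathcal J(\mu)=F$. Exchanging the order of summation and using (3) also gives

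$$\sum_v\tau_v|X_v|\le\sum_v\tau_vb_v\le\Omega.\tag{7}$$

### A.1 Proof of Lemma 3.2

We have already noted that $F\ge0$. Let $\nu$ be uniform on the box from Section 3.1, so that $\ln\nu_v=b_v$ on its support. By (6) and (7), $F\le\mathcal J(\nu)\le2\Omega$. ∎

### A.2 Proof of Lemma 3.3

Choose an affine function $\ell$ with $\ell(m)=0$ and $\ell>0$ on $Q_{t'}$. Put $\pi=\mu(\ell\le0)$ and $s=1/(24D\Omega)$. We first show that $\pi\ge s/2$.

Let $y^0$ minimize $\ell$ on $Q_t$, and write $\ell(y^0)=-r\le0$. If $r=0$, then $\ell=0$ almost surely and $\pi=1$. Otherwise, $\mathbb E_\mu\ell=0$ gives $\mathbb E_\mu\ell_+\le r\pi$. Let $\nu$ be the image of $\mu$ under $y\mapsto(1-s)y+sy^0$. Markov's inequality gives

$$\nu(\ell>0)\le\mu(\ell>sr)\le\pi/s.$$

By convexity, $\nu$ is supported on $Q_t$. The contraction preserves the product form and multiplies the conditional density at $v$ by $(1-s)^{-|X_v|}$. It raises the quadratic term by at most $s\Omega$. Hence (7) yields

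$$\mathcal J(\nu)-F\le s\Omega+\Omega\ln\frac1{1-s}\le3s\Omega.$$

By (6), $\mathrm{KL}(\nu\|\mu)\le1/8$, so $\mathrm{TV}(\nu,\mu)\le1/4$. It follows that $1-\pi\le\pi/s+1/4$, and thus $\pi\ge s/2$.

Finally, $\mathbb E_{\mu'}\ln p'_v\ge0$, because the reference measure is a probability measure. Decreasing the weights from $\omega'$ to $\omega$ therefore cannot increase $\mathcal J(\mu')$. Applying (6) again,

$$F'-F\ge\mathcal J(\mu')-F\ge\frac{\mathrm{KL}(\mu'\|\mu)}D\ge\frac{-\ln\mu(Q_{t'})}D\ge\frac\pi D\ge\frac1{48D^2\Omega}.\qquad∎$$

### A.3 Proof of Lemma 3.4

Choose signs $\sigma_j$ with $\sigma_j(m'_j-m_j)=|m'_j-m_j|$, and let $\ell(y)=\sum_j\sigma_j\omega_jy_j$. Wherever $U_v$ and $F_v$ are finite, define recursively

$$g_v=\sum_{j\in X_v}\sigma_j\omega_jy_j+\sum_{c\text{ child of }v}\bar g_c,\qquad \bar g_v=\mathbb E_{p_v}g_v,\qquad\xi_v=g_v-\bar g_v.$$

Then $\sum_v\xi_v=\ell-\mathbb E_\mu\ell$ almost everywhere on $Q_t$. Thus

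$$\sum_j\omega_j|m'_j-m_j|=\sum_v\mathbb E_{\mu'}\xi_v.\tag{8}$$

**Step 1: Concentration of $\xi_v$.** Let $U^s_v$ and $F^s_v$ be defined by (4) with $\omega_j(y_j^2+s\sigma_jy_j)$ in place of $\omega_jy_j^2$, at the same temperatures. Induction from the leaves, using Jensen's inequality, gives $U^s_v\le U_v+sg_v$ and

$$F^s_v\le F_v-\tau_v\ln\mathbb E_{p_v}e^{-sg_v/\tau_v}\le F_v+s\bar g_v.\tag{9}$$

Fix $y_{<v}$ with $F_v<\infty$, and set $\phi(s)=F^s_v+s^2\Omega_v/4$. This is the value of (4) for the penalties $\omega_j(y_j+s\sigma_j/2)^2$, which are jointly convex in $(y,s)$. Repeated use of Prékopa's theorem shows that $\phi$ is convex. It is finite because $|F^s_v-F_v|\le|s|\Omega_v$.

By (9), $\phi(s)\le\phi(0)+s\bar g_v+s^2\Omega_v/4$ for both signs of $s$. Thus $\bar g_v$ is the only possible subgradient at zero, and $\phi(s)\ge\phi(0)+s\bar g_v$. Combining this with the first inequality of (9) gives

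$$\tau_v\ln\mathbb E_{p_v}e^{-s\xi_v/\tau_v}\le s^2\Omega_v/4.$$

Hence $Y_v=\xi_v/(\tau_v\sqrt D)$ has mean zero under $p_v$ and satisfies

$$\mathbb E_{p_v}e^{rY_v}\le e^{r^2/2}\qquad\text{for all }r\in\mathbb R.\tag{10}$$

**Step 2: Change of the conditional densities.** We show inductively that $U_v\le U'_v$ and $F_v\le F'_v$. The first inequality follows from the second at the children. Where $F'_v<\infty$, the bounds $\mathrm{KL}(p'_v\|p_v)\ge0$ and $\mathbb E_{p'_v}\ln p'_v\ge0$ give

$$F_v\le\mathbb E_{p'_v}[U_v+\tau_v\ln p'_v]\le\mathbb E_{p'_v}[U_v+\tau'_v\ln p'_v]=F'_v-\mathbb E_{p'_v}[U'_v-U_v].$$

This completes the induction. It also shows that

$$F'_v-F_v\ge\sum_{c\text{ child of }v}\mathbb E_{p'_v}[F'_c-F_c].$$

The expected increases on any one level therefore sum to at most $F'-F$. Summing over levels,

$$\sum_v\mathbb E_{\mu'}[F'_v-F_v]\le\lambda(F'-F).\tag{11}$$

Where $p'_v>0$, the inequality $U_v\le U'_v$ reads

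$$\tau_v\ln(p'_v/p_v)\le F'_v-F_v+(\tau'_v-\tau_v)\ln(1/p'_v).$$

Let $\delta_v=\mathbb E_{p'_v}(\ln(p'_v/p_v))_+$. Since $r\ln(1/r)\le1$,

$$\tau_v\delta_v\le F'_v-F_v+\tau'_v-\tau_v.\tag{12}$$

Both $\mathrm{KL}(p'_v\|p_v)$ and $\mathrm{TV}(p'_v,p_v)=\mathbb E_{p'_v}(1-p_v/p'_v)_+$ are at most $\delta_v$.

**Step 3: Combining the estimates.** Clipping $Y_v$ to $[-a,a]$ and using $\mathbb E_{p_v}Y_v=0$ gives

$$\mathbb E_{p'_v}Y_v\le2a\delta_v+\mathbb E_{p'_v}(Y_v-a)_++\mathbb E_{p_v}(-Y_v-a)_+.$$

For $a\ge1$ and all real $r$, we have $r_+\le e^{r_+}-1\le e^{ar}$. By (10), the last term is at most $e^{-a^2/2}$. By the entropy inequality and (10), the middle term is at most

$$\delta_v+\ln\mathbb E_{p_v}e^{(Y_v-a)_+}\le\delta_v+e^{-a^2/2}.$$

Thus

$$\mathbb E_{p'_v}\xi_v\le\sqrt D\,\tau_v\big(3a\delta_v+2e^{-a^2/2}\big).$$

Substitute this into (8), and apply (11) and (12). The lemma follows from $\sum_v\tau_v\le\lambda\Omega/D$, $\sum_v(\tau'_v-\tau_v)\le\lambda(\Omega'-\Omega)/D$, and $D\ge1$. ∎

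## B Proof of Theorem 4.1

### B.1 A compressed Hadamard circuit

Let $k$ and $\beta$ be powers of two, with $M=k\beta\ge2$. Let $I$ range over the dyadic subintervals of $I_0=\{0,\dots,M-1\}$. If $|I|\ge2$, denote its halves by $I'$ and $I''$.

The $(k,\beta)$-circuit has a *wire* $(I,p)$ for each $0\le p<\lceil|I|/\beta\rceil$. When $|I|\ge2$, it also has a *gate* $(I,p)$, which involves the three wires

$$(I,p),\qquad(I',\lfloor p/2\rfloor),\qquad(I'',\lfloor p/2\rfloor).$$

A sharing pattern *hosts* the circuit if each wire is a parameter and the wires of each gate lie in one set $S_i$.

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. If a pattern hosts the $(k,\beta)$-circuit and $b\ge C_1\beta\ln(2M)$, then every selector has worst-case path length per parameter $\Omega(\sqrt{M/\ln(2M)})$.*

*Proof.* Set $\delta=(2\ln(16M^2))^{-1/2}$ and $\eta=\delta/(16M)$. For sufficiently large $C_1$, the hypothesis implies $\epsilon\le\eta^\beta/2$.

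**The true parameter.** Draw independent uniform signs $\sigma_0,\dots,\sigma_{M-1}$. Define coefficients $\alpha_{I,s}$, for $0\le s<|I|$, by $\alpha_{I_0,t}=\delta\sigma_t$ and

$$\alpha_{I',s}=\frac{\alpha_{I,2s}+\alpha_{I,2s+1}}{\sqrt2},\qquad\alpha_{I'',s}=\frac{\alpha_{I,2s}-\alpha_{I,2s+1}}{\sqrt2}.$$

Each $\alpha_{I,s}$ is a linear form of Euclidean norm one in $\delta\sigma$. It involves only the signs $\sigma_t$ with $\lfloor t|I|/M\rfloor=s$. There are at most $2M^2$ coefficients. By Hoeffding's inequality, all lie in $[-1,1]$ with probability at least $3/4$. Call such sign sequences *admissible*, and for them put

$$\theta^\star(I,p)=\frac12\sum_{s:\ \lfloor s/\beta\rfloor=p}\eta^{s-p\beta}\alpha_{I,s}\in[-1,1].$$

**The constraints.** Initially the local sets are full cubes. In round $t=0,\dots,M-1$, for each $I$ put $s=\lfloor t|I|/M\rfloor$ and $p=\lfloor s/\beta\rfloor$. Define the affine function

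$$\hat\alpha_I(\theta)=\eta^{-(s-p\beta)}\Big(2\theta(I,p)-\sum_{p\beta\le s'<s}\eta^{s'-p\beta}\alpha_{I,s'}\Big).$$

Its coefficients depend only on $\sigma_0,\dots,\sigma_{t-1}$. Reveal the constraints

$$\Big|\hat\alpha_I-\frac{\hat\alpha_{I'}+(-1)^s\hat\alpha_{I''}}{\sqrt2}\Big|\le5\eta\quad(|I|\ge2),\qquad|\hat\alpha_{I_0}-\delta\sigma_t|\le2\eta.\tag{13}$$

Each involves the wires of one gate, and is added to the set of a subsystem hosting that gate. For admissible signs, $|\hat\alpha_I(\theta^\star)-\alpha_{I,s}|\le2\eta$. Since $2+2\sqrt2<5$, the true parameter satisfies (13).

**The forced movement.** Changing a wire by $\epsilon$ changes $\hat\alpha_I$ by at most $\eta$. Any $\epsilon$-consistent model therefore satisfies (13) with $8\eta$ on both right-hand sides.

Let $\zeta\in\mathbb R^M$ collect the selected values of the wires with $|I|=1$. For these wires, $\hat\alpha_I=2\theta(I,0)$. Expanding (13) from the root shows that, after round $t$,

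$$|2\langle h_t,\zeta\rangle-\delta\sigma_t|\le8\eta M=\delta/2,$$

where $h_t\in\{\pm M^{-1/2}\}^M$ does not depend on the signs. Thus $\sigma_t\langle h_t,\zeta\rangle\ge\delta/4$.

Call round $t$ *costly* if $\sigma_t\langle h_t,\zeta\rangle\le0$ before that round. A costly round forces $\ell_1$ movement at least $\delta\sqrt M/4$. Extend the selector by outputting zero on infeasible histories. Its position before round $t$ is independent of $\sigma_t$, so the round is costly with conditional probability at least $1/2$.

With probability at least $1/2$, there are therefore at least $M/2$ costly rounds. Some admissible sign sequence has this property. On that sequence, one of the $M$ coordinates of $\zeta$ travels at least $\delta\sqrt M/8$. ∎

*Proof of Corollary 4.2.* For $k=1$, the gates form a complete binary tree with $M-1$ vertices. Take these gates as the subsystems and apply Lemma B.1. ∎

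### B.2 Embedding the circuit

Constants in this subsection may depend on $\Delta$. Let $G'$ attain (1), and put $N'=|G'|$ and $\kappa=\operatorname{sep}(G')$. Since $N\ge2$ and $b>1$, we have $N'\ge2$.

**Lemma B.2.** *There is a vertex set $V$ with $|V|>N'/2$, together with a distribution on paths between each pair of its vertices, such that the following holds. A path with independent uniform endpoints in $V$ contains any fixed vertex with probability $O(\lambda/\kappa)$.*

*Proof.* Start with all vertices of $G'$. While $|V|>N'/2$, remove from $V$ any nonempty set $S$ satisfying

$$|S|\le|V|/2,\qquad e(S,V\setminus S)<\kappa|S|/N'.$$

Fewer than $\kappa$ edges are cut in total. If the process reached $|V|\le N'/2$, deleting one endpoint of each cut edge would give a balanced separator of size less than $\kappa$. The process therefore stops earlier, with $\varphi\ge\kappa/(N'|V|)$ in the remaining graph.

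The flow theorem routes $f=\Omega(\kappa/(N'|V|\lambda))$ between every pair. Normalize these flows to obtain path distributions. A random pair uses a given edge with probability at most $2/(f|V|^2)=O(\lambda/\kappa)$. Summing over incident edges, and allowing for equal endpoints, gives the vertex bound. ∎

**Lemma B.3.** *If $\beta\le N'/\kappa$ and $k\le qN$, then $G$ hosts the $(k,\beta)$-circuit with connected user sets and at most $C_2\lambda^2(k/\kappa+1)$ wires per subsystem, for a constant $C_2\ge1$.*

*Proof.* Divide $I_0$ into $k$ blocks of length $\beta$. Give each block an independent uniform *anchor* in $V$.

**Intervals within a block.** Fix a closed walk that traverses each edge of a spanning tree of $G'$ twice. It has $2(N'-1)\ge\beta$ positions and visits each vertex at most $\Delta$ times. Designate one visit to each vertex.

Place the indices of each block at consecutive positions, starting at the designated visit to its anchor. For $2\le|I|\le\beta$, place the gate of $I$ at the position of $\min I$. For $|I|<\beta$, give its wire to all positions of its parent interval. A block contributes $O(\lambda)$ wires to each position it covers. It covers a given position with probability at most $\beta/|V|\le2/\kappa$.

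**Unions of blocks.** For $|I|\ge\beta$, place the wire $(I,p)$ and its gate, if any, at the anchor of the $p$-th block of $I$, counting from zero. Extend each wire to the two gates on the next level that use it, along independently sampled paths from Lemma B.2. No path is needed when the two blocks coincide.

Between two consecutive levels, these connections form a multigraph of degree at most four on the blocks. It splits into at most seven matchings, so there are $O(\lambda)$ matchings in total. Within a matching, the paths are independent and have independent uniform endpoints. Their expected load at a vertex is $O(k\lambda/\kappa)$.

**The total load.** A sum of independent indicators with mean $r$ exceeds $2r+s$ with probability at most $e^{-s}$. Apply this, with $s$ a sufficiently large multiple of $\lambda$, to each position of the walk and to each pair of a vertex and a matching. With positive probability, every vertex carries $O(\lambda^2(k/\kappa+1))$ wires. All user sets are connected by construction. ∎

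*Proof of Theorem 4.1.* Choose the largest powers of two satisfying

$$k\le\frac{q\kappa}{2C_2\lambda^2},\qquad\beta\le\min\Big\{\frac{N'}\kappa,\ \frac b{C_1\lambda}\Big\}.$$

For $C\ge\max\{4C_2,C_1\}$, we have $k\ge2$ and $\beta\ge1$. Lemma B.3 hosts the circuit with at most $q$ parameters per subsystem. Since $M=k\beta\le qN$, we have $\ln(2M)\le\lambda$, and Lemma B.1 applies. Finally,

$$M=\Omega\big(q\lambda^{-3}\min\{N',b\kappa\}\big)=\Omega(q\Psi/\lambda^3).$$

The forced path length is therefore $\Omega(\lambda^{-2}\sqrt{q\Psi})$. ∎

## C Proof of Proposition 4.3

**Part 1.** All subsystems share $y\in[-1,1]^2$, and subsystem $i$ has a private scalar $\zeta_i$. Let $R=\lfloor\log_3N\rfloor$, and declare $3^R$ subsystems active. Start with the triangle $Y_1$ with vertices $(0,0),(1,0),(0,1)$.

In round $r=1,\dots,R$, let $\pi_1,\pi_2,\pi_3$ be the barycentric coordinates of $Y_r$. Split the active subsystems into three equal groups. For each member $i$ of group $g$, reveal

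$$(-1)^r\zeta_i\ge1-\tfrac52\pi_g(y).$$

The selected $y$ has $\pi_g(y)\le1/3$ for some $g$. Keep only that group active, and set $Y_{r+1}=\{y\in Y_r:\pi_g(y)\ge4/5\}$.

These constraints are feasible. Take $y^\star\in Y_{R+1}$, and set $\zeta_i^\star=(-1)^r$ for a subsystem dropped in round $r$. In every round that a subsystem survives, the right-hand side of its constraint is at most $-1$. In the round it is dropped, the right-hand side is at most $1$.

The functions $\pi_g$ in round $r$ are $2\cdot5^{r-1}$-Lipschitz in $\ell_\infty$. Hence the final survivor satisfies

$$(-1)^r\zeta_i\ge\tfrac16-(1+5^r)\epsilon\ge\tfrac1{12}$$

after every round $r$, where we used $5^r\le N^2$. Its parameter travels at least $(R-1)/6$.

**Part 2.** All subsystems share a scalar $y$, and subsystem $i$ has a private scalar $\zeta_i$. Start from the full cube. For $i=1,\dots,N$, reveal $\zeta_i\le(y-1)/2$ and then $\zeta_i\le-1$.

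After the first constraint, the consistent set is a product of intervals, points, and the triangle with vertices $(-1,-1),(1,-1),(1,0)$ in the coordinates $(y,\zeta_i)$. The Steiner point acts separately on orthogonal factors, and weights the vertices of a polygon in proportion to their exterior angles. It therefore has

$$y=\frac{\arctan(1/2)}\pi>\frac18,\qquad\zeta_i>-1.$$

After the second constraint, the triangle becomes $[-1,1]\times\{-1\}$, and $y$ returns to zero. Each constraint invalidates the current model, so $y$ travels at least $N/4$. ∎
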